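# Dimension restrictions for facially regular cones of rank three

Claude

*Autonomous unpublished manuscript*

**Abstract** Madariaga and Ramírez proved that Clarke stationarity implies weak stationarity in programs with cone complementarity constraints when the cone and its dual are facially exposed and minimal face lower semicontinuous. We ask which cones have these properties. We treat cones of rank three, in which every maximal chain of faces has exactly two nonzero proper members, and we assume that neither the cone nor its dual has a two-dimensional face. No smoothness or symmetry is required. We prove that the dimensions of such a cone and of its faces obey Münzner's restrictions for isoparametric hypersurfaces. Such a cone exists in dimension $n$ if and only if $n=6$ or $n$ is odd and at least $7$. Up to linear isomorphism, the only even-dimensional one is the cone of $3\times3$ real positive semidefinite matrices. The only self-dual ones are this cone and its complex, quaternionic, and octonionic analogues.

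**Keywords.** Conic programming, complementarity set, minimal face, lower semicontinuity, isoparametric hypersurface

## §1. Introduction

Let $K$ be a proper cone in a Euclidean space, with dual cone $K^*$. A mathematical program with cone complementarity constraints has the form

$$\min_x f(x)\quad\text{s.t.}\quad \big(G(x),H(x)\big)\in\mathcal M_K=\{(s,s^*)\in K\times K^*\mid\langle s\mid s^*\rangle=0\}.$$

For the nonnegative orthant, every Clarke stationary point is weakly stationary. Madariaga and Ramírez [16] extended this implication through their notion of facial stationarity. Clarke stationarity implies facial stationarity when $K$ and $K^*$ are minimal face lower semicontinuous [16, Theorem 5.5]. Facial stationarity coincides with Wachsmuth's weak stationarity when $K$ and $K^*$ are facially exposed [16, Theorem 5.7]. We call $K$ *facially regular* if it satisfies both hypotheses at all points.

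These hypotheses look like mild regularity conditions. We ask whether they restrict the dimensions of the cone and of its faces. The closest earlier work is the following.

(i) Semicontinuity of minimal faces was studied by Klee and Martin [10] and Papadopoulou [18]. Polyhedral cones and smooth strictly convex cones are facially regular, and they exist in every dimension from three on.

(ii) Without regularity, face dimensions are unrestricted. Roshchina, Sang, and Yost [19] realized every pattern of them. Ma and Sun [15] showed that the patterns of a convex body and of its polar can be prescribed independently. They also obtained an inequality between face dimensions when both bodies are facially exposed.

(iii) Exceptional dimensions are known to appear under a strong combinatorial assumption. Labardini-Fragoso, Neumann-Coto, and Takane [14] proved that a cone whose faces form a projective plane has dimension $6$, $9$, $15$, or $27$.

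(iv) Münzner [17] restricted the decompositions of a sphere into two ball bundles. Knarr [11] and Kramer [12] applied his theorem to compact generalized polygons, through the double mapping cylinder of the flag space. We borrow this idea. However, our hypotheses supply neither a smooth hypersurface nor the axioms of a generalized polygon.

We answer the question for facially regular cones of rank three such that neither $K$ nor $K^*$ has a two-dimensional face. The model is the cone $\mathbb S^3_+$ of $3\times 3$ positive semidefinite matrices. For this class we prove two results.

(i) The maximal faces of $K$ have a common dimension $m_1+2$, those of $K^*$ have a common dimension $m_2+2$, and
$$\dim K=3+\frac g2(m_1+m_2),\qquad g\in\{3,4,6\}.$$
Each of the three values of $g$ occurs (Theorems 4.1 and 4.2).

(ii) The possible values of $\dim K$ are exactly $6,7,9,11,13,\dots$. The only even-dimensional cone in the class is $\mathbb S^3_+$, and every self-dual cone in the class is symmetric (Theorem 5.2).

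The main difficulty is that lower semicontinuity allows a sequence of maximal faces to collapse to a ray. Proposition 3.3 shows that this cannot happen in our class.

Section 2 collects definitions and topological tools. Section 3 decomposes a section of $\mathcal M_K$ into two ball bundles. Section 4 derives the dimension formula and constructs examples. Section 5 identifies the even-dimensional and the self-dual cones and examines the hypotheses. Section 6 lists what remains open.

## §2. Preliminaries

### 2.1. Notation

Throughout, $K$ is a closed, convex, pointed cone with nonempty interior in a Euclidean space $\mathcal Y$ of dimension $n$. We write $\operatorname{bd}$, $\operatorname{ri}$, $\operatorname{rbd}$, and $\operatorname{aff}$ for the boundary, relative interior, relative boundary, and affine hull. The *direction* of a convex set is the linear subspace parallel to its affine hull. Compact sets converge in the Hausdorff metric.

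Manifolds are topological, and have no boundary unless stated otherwise. Homology and cohomology have coefficients in $\mathbb Z/2$. For $\mathbb A\in\{\mathbb R,\mathbb C,\mathbb H,\mathbb O\}$, the symmetric cone of $3\times3$ Hermitian positive semidefinite matrices over $\mathbb A$ is denoted by $\mathcal H^3_+(\mathbb A)$; see [6, Chapter V].

### 2.2. Cone theory

Let $\mathcal F_K(s)$ be the smallest face of $K$ containing $s$. The cone is *minimal face lower semicontinuous* if

$$s_j\to s\text{ in }K\quad\Longrightarrow\quad\mathcal F_K(s)\subset\liminf_j\mathcal F_K(s_j).\tag{2.1}$$

A *maximal face* is a face that is maximal among the proper faces.

**Definition 2.1.** We say that $K$ is

(i) *facially regular* if $K$ and $K^*$ are facially exposed and minimal face lower semicontinuous;

(ii) *of rank three* if every maximal chain of faces has the form $\{0\}\subsetneq F_1\subsetneq F_2\subsetneq K$;

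(iii) *thick* if neither $K$ nor $K^*$ has a two-dimensional face.

These properties are invariant under linear isomorphisms. We may therefore write

$$K=\mathbb R_+(\{1\}\times C),\qquad K^*=\mathbb R_+(\{1\}\times(-C^\circ)),$$

where $C\subset\mathbb R^{n-1}$ is a convex body with $0$ in its interior and $C^\circ$ is its polar. The nonzero faces of $K$ correspond to the nonempty faces of $C$, with the dimension lowered by one. Facial exposedness and (2.1) are equivalent to the same properties of $C$.

The complementarity set has the compact section

$$\Lambda=\{(x,y)\in C\times C^\circ\mid\langle x\mid y\rangle=1\}.$$

Let $\mathbb B$ be the closed unit ball. The map $(x,y)\mapsto x+y/\|y\|$ is a continuous bijection from $\Lambda$ onto $\operatorname{bd}(C+\mathbb B)$. Hence $\Lambda$ is homeomorphic to the sphere $S^{n-2}$.

Suppose now that $K$ is facially regular of rank three. Let $P$ and $Q$ be the sets of extreme points of $C$ and $C^\circ$. For $y\in Q$ and $x\in P$, set

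$$L_y=\{x'\in C\mid\langle x'\mid y\rangle=1\},\qquad L^*_x=\{y'\in C^\circ\mid\langle x\mid y'\rangle=1\}.$$

Since both cones are facially exposed, taking dual faces is an order-reversing bijection between their face lattices. Thus $K^*$ also has rank three, and $y\mapsto L_y$ is a bijection from $Q$ onto the set of maximal faces of $C$. The rank assumption gives

$$\dim L_y\geqslant1,\qquad\operatorname{rbd}L_y=L_y\cap P.\tag{2.2}$$

Two distinct maximal faces share at most one point. Each $x\in\operatorname{bd}C\setminus P$ lies in exactly one $L_y$, which is its minimal face, and $(x,y)$ is the only point of $\Lambda$ over $x$. The same facts hold for $C^\circ$. Consequently, $\Lambda=\Lambda_1\cup\Lambda_2$, where

$$\Lambda_1=\{(x,y)\in\Lambda\mid y\in Q\},\qquad\Lambda_2=\{(x,y)\in\Lambda\mid x\in P\}.$$

We set $\Phi=\Lambda_1\cap\Lambda_2$. This is the space of orthogonal pairs formed by an extreme ray of $K$ and an extreme ray of $K^*$.

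### 2.3. Topology

Besides invariance of domain, we use three known results.

**Proposition 2.2.** *Let $O$ be a connected $N$-manifold, and let $\Sigma\subset O$ be a connected $(N-1)$-manifold that is closed in $O$. If $Z$ is a proper closed subset of $\Sigma$, then $O\setminus Z$ is connected.*

*Proof.* Duality for closed subsets of manifolds [5, Section VIII.7] gives
$$H_1(O,O\setminus Z)\cong\check H_c^{N-1}(Z)\cong H_0(\Sigma,\Sigma\setminus Z)=0.$$
Hence $H_0(O\setminus Z)\to H_0(O)$ is injective. □

**Proposition 2.3.** *Let $\sigma$ be a continuous involution without fixed points of a compact connected $2k$-manifold $M$. Then $a\smile\sigma^*a=0$ for every $a\in H^k(M)$.*

*Proof.* See [2, Section VII.7]. Indeed, Steenrod's external square exhibits $a\smile\sigma^*a$ as the pullback of a class on $M/\sigma$, and pullback along a double covering vanishes in the top degree. □

**Theorem 2.4 (Münzner).** *Let $M$, $B_1$, and $B_2$ be compact connected manifolds. For $i=1,2$, let $M\to B_i$ be a locally trivial bundle with fiber $S^{m_i}$, where $m_i\geqslant1$. Suppose that the double mapping cylinder of $B_1\leftarrow M\to B_2$ is homeomorphic to a sphere. Then $2\dim M=g(m_1+m_2)$ with $g\in\{1,2,3,4,6\}$. Moreover:*

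*(i) If $g=3$, then $m_1=m_2\in\{1,2,4,8\}$.*

*(ii) If $g=4$, then $\min\{m_1,m_2\}=1$, or $m_1+m_2$ is odd, or $m_1=m_2\in\{2,4\}$.*

*(iii) If $g=6$, then $m_1=m_2\in\{1,2,4\}$.*

*Proof.* The result originates in [17, Part II]. For this form, which needs no differentiable structure, see [9], [11], and [12, Section 6.4]. □

## §3. Bundles derived from the complementarity set

In this section, $K$ is facially regular of rank three. Each statement about $C$ has a counterpart for $C^\circ$, which we use without further mention. We first describe the limits of maximal faces.

**Lemma 3.1.** *The following hold:*

*(i) The sets $P$ and $Q$ are closed.*

*(ii) Suppose that $y_j\to y$ in $Q$ and $L_{y_j}\to A$. Then $A=L_y$, or $A$ consists of one point of $P$.*

*(iii) Suppose that $L_{y_j}\to L_y$. Then $\dim L_{y_j}=\dim L_y$ for large $j$.*

*Proof.* (i): If $x_j\in P$ and $x_j\to x$, then (2.1) gives $\mathcal F_C(x)\subset\{x\}$.

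(ii): The set $A$ is a convex subset of $L_y$. If $A\subset P$, then it is a single point. Otherwise, choose $x\in A\setminus P$ and $x_j\in L_{y_j}$ with $x_j\to x$. By (i), $x_j\notin P$ for large $j$, so $\mathcal F_C(x_j)=L_{y_j}$. Then (2.1) yields $L_y=\mathcal F_C(x)\subset A$.

(iii): Convergence gives $\dim L_{y_j}\geqslant\dim L_y$ for large $j$. Suppose that the inequality is strict along a subsequence. Choose $x\in\operatorname{ri}L_y$, points $x_j\in L_{y_j}$ tending to $x$, and unit vectors $v_j$ in the direction of $L_{y_j}$ that are orthogonal to the direction of $L_y$. By (2.2), $x_j+t_jv_j\in L_{y_j}\cap P$ for some $t_j\geqslant0$. Every cluster point of this sequence lies in $L_y$, so orthogonality forces $t_j\to0$. Hence $x\in P$, which contradicts (2.2). □

In particular, $\Lambda_1$, $\Lambda_2$, and $\Phi$ are compact. Define positive functions $\delta_i$ on $\Lambda_i$ by

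$$\delta_1(x,y)=\operatorname{diam}L_y,\qquad\delta_2(x,y)=\operatorname{diam}L^*_x.$$

Lemma 3.1(ii) and Blaschke's selection theorem show that

$$z_j\to z\text{ in }\Lambda_i\quad\Longrightarrow\quad\text{every cluster value of }\delta_i(z_j)\text{ is }\delta_i(z)\text{ or }0.\tag{3.1}$$

The value $0$ can occur only if $z\in\Phi$. Thus $\delta_i$ is upper semicontinuous, and it is continuous at $z$ if and only if it is bounded away from zero near $z$.

Let $\widetilde Q$ be the set $Q$, metrized by the Hausdorff distance between the faces $L_y$. This topology is finer than the original one. Indeed, if $L_{y_j}\to L_y$, then every cluster point $y'$ of $(y_j)$ satisfies $L_y\subset L_{y'}$, so $y'=y$.

Let $\widetilde\Lambda_1$ be $\Lambda_1$ regarded as a subspace of $C\times\widetilde Q$, and define $\widetilde\Lambda_2$ likewise. By Lemma 3.1(ii), $z_j\to z$ in $\widetilde\Lambda_i$ if and only if $z_j\to z$ in $\Lambda$ and $\delta_i(z_j)\to\delta_i(z)$.

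**Lemma 3.2.** *Let $y_0\in Q$ and $k=\dim L_{y_0}$. Then $y_0$ has an open neighborhood in $\widetilde Q$ which is an $(n-2-k)$-manifold, and over which $\widetilde\Lambda_1\to\widetilde Q$ is a trivial bundle of closed $k$-balls. In particular, $\widetilde\Lambda_1$ is an $(n-2)$-manifold with boundary, and its boundary is the set $\Phi$.*

*Proof.* Let $V$ be the direction of $L_{y_0}$, and let $x_0\in\operatorname{ri}L_{y_0}$. Since $V\perp y_0$, we have $x_0\notin V$. Choose a linear complement $T$ of $V$ containing $x_0$. Then $T\cap\operatorname{bd}C$ is a sphere of dimension $n-2-k$.

By Lemma 3.1(iii), on a small open neighborhood $U$ of $y_0$ in $\widetilde Q$, the space $\operatorname{aff}L_y$ has dimension $k$ and varies continuously. After shrinking $U$, it meets $T$ in a single point $c(y)\in\operatorname{ri}L_y$, and $c$ is continuous.

Conversely, let $\eta\colon\operatorname{bd}C\setminus P\to\widetilde Q$ send $x$ to the unique $y$ with $x\in L_y$. Uniqueness, compactness of $Q$, and Lemma 3.1(ii) show that $\eta$ is continuous. We have $\eta\circ c=\mathrm{Id}$ and $c(U)=T\cap\eta^{-1}(U)$. Hence $c$ is a homeomorphism onto an open subset of $T\cap\operatorname{bd}C$.

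Finally, for small $U$, orthogonal projection onto $V$ identifies the sets $L_y-c(y)$ with a continuous family of convex bodies in $V$ having $0$ as an interior point. Radial rescaling onto the unit ball trivializes this family. □

The next result shows that the finer topologies coincide with the original ones.

**Proposition 3.3.** *Suppose that $K$ or $K^*$ has no two-dimensional face. Then $\delta_1$ and $\delta_2$ are continuous.*

*Proof.* By symmetry, we may assume that $\dim L_x^*\geqslant2$ for all $x\in P$. Then the spheres
$$R_x=\{x\}\times\operatorname{rbd}L_x^*\subset\Phi$$
are connected. Let $S$ be the set of points where $\delta_1$ or $\delta_2$ is discontinuous. By (3.1), $S$ is a closed subset of $\Phi$. Suppose that $S\neq\emptyset$.

*Step 1: localization.* The closed sets $S\cap\{\delta_1\geqslant1/j\}\cap\{\delta_2\geqslant1/j\}$ cover $S$. By Baire's theorem, there are $z_0\in S$, $\varepsilon>0$, and an open neighborhood $O$ of $z_0$ in $\Lambda$ such that $\delta_1,\delta_2\geqslant3\varepsilon$ on $S\cap O$. By (3.1) at $z_0$, we may shrink $O$ so that neither function takes a value in $[\varepsilon,2\varepsilon]$ on $O$. Set

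$$E_i=\{z\in O\cap\Lambda_i\mid\delta_i(z)>2\varepsilon\},\qquad\Sigma_i=E_i\cap\Phi,\qquad Z=E_1\cap E_2=\Sigma_1\cap\Sigma_2.$$

Then $S\cap O\subset Z$. By upper semicontinuity, $E_i$ is closed in $O$. It is open in $\widetilde\Lambda_i$, and by (3.1) the two topologies agree on it. By Lemma 3.2, the subspace $E_i$ of $\Lambda$ is therefore an $(n-2)$-manifold with boundary $\Sigma_i$.

*Step 2: $Z$ is not a neighborhood of $z_0$ in $\Sigma_1$.* Otherwise, some open subset of $\Sigma_1$ containing $z_0$ lies in $\Sigma_2$, and it is open in $\Sigma_2$ by invariance of domain. So $O_1\cap\Sigma_1=O_1\cap\Sigma_2$ for some open set $O_1\subset O$ containing $z_0$.

The set $D=O_1\cap(E_1\cup E_2)$ is then the union of two relatively closed manifolds with boundary that meet exactly along their common boundary. It is an $(n-2)$-manifold, hence open in $\Lambda$. Moreover, $D\cap\Lambda_i\subset E_i$ for $i=1,2$. Thus both functions are bounded away from zero near $z_0$, which contradicts $z_0\in S$.

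*Step 3: $Z$ does not separate a suitable neighborhood of $z_0$.* By (3.1), $\delta_2(z)\to0$ as $z\to z_0$ in $\Lambda_2\setminus E_2$. Hence $z_0$ has an open neighborhood $O'\subset O$ such that

$$(x,y)\in(O'\cap\Lambda_2)\setminus E_2\quad\Longrightarrow\quad R_x\subset O.\tag{3.2}$$

Remove from $O'$ the components of $O'\cap\Sigma_1$ that do not contain $z_0$; their union is closed in $O'$. Then pass to the component of $z_0$. Now both $O'$ and $O'\cap\Sigma_1$ are connected. By Step 2 and Proposition 2.2, $O'\setminus Z$ is connected.

*Step 4: a contradiction.* Let $(x,y)$ be as in (3.2). The sphere $R_x$ misses $E_2$, so it misses $S$. Thus $\delta_1$ is continuous at every point of $R_x$. Since $R_x$ is connected,

$$R_x\subset E_1\quad\text{or}\quad R_x\cap E_1=\emptyset.\tag{3.3}$$

On $(O'\cap\Lambda_1)\setminus Z$, let $\chi_1$ equal $1$ on $E_1$ and $0$ elsewhere. On $(O'\cap\Lambda_2)\setminus Z$, set

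$$\chi_2(x,y)=\begin{cases}1,&\text{if }(x,y)\notin E_2\text{ and }R_x\subset E_1;\\0,&\text{otherwise.}\end{cases}$$

These functions agree at every $z=(x,y)\in(O'\cap\Phi)\setminus Z$. Indeed, if $z\in E_2$, then $z\notin E_1$ and both vanish. If $z\notin E_2$, they agree by (3.3), because $z\in R_x$.

The function $\chi_1$ is continuous because $\delta_1$ is continuous outside $S$. To treat $\chi_2$, let $z_j=(x_j,y_j)\to z=(x,y)$ in its domain. Since $\delta_2$ is continuous at $z$, for large $j$ we have $z_j\in E_2$ if and only if $z\in E_2$. This settles the case $z\in E_2$. If $z\notin E_2$, choose $w_j\in R_{x_j}$. Since $\Phi$ is closed, every cluster point of $(w_j)$ lies in $R_x$, where $\delta_1$ is continuous. By (3.3), $\chi_2(z_j)=\chi_2(z)$ for large $j$.

As $\Lambda_1$ and $\Lambda_2$ are closed, we obtain a continuous function $O'\setminus Z\to\{0,1\}$. It equals $1$ on $O'\cap(E_1\setminus\Sigma_1)$ and $0$ on $O'\cap(E_2\setminus\Sigma_2)$. Both sets are nonempty, because $z_0$ is a boundary point of both $E_1$ and $E_2$. This contradicts Step 3. □

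## §4. Admissible dimensions

We can now prove the main result.

**Theorem 4.1.** *Let $K$ be a thick, facially regular cone of rank three and dimension $n$. The following hold:*

*(i) There are integers $m_1,m_2\geqslant1$ such that every maximal face of $K$ has dimension $m_1+2$ and every maximal face of $K^*$ has dimension $m_2+2$.*

*(ii) We have $n=3+g(m_1+m_2)/2$, where $(g,m_1,m_2)$ appears in the following table.*

| $g$ | Condition on $(m_1,m_2)$ | $n$ |
|---|---|---|
| $3$ | $m_1=m_2\in\{1,2,4,8\}$ | $6,\ 9,\ 15,\ 27$ |
| $4$ | $\min\{m_1,m_2\}=1$, or $m_1+m_2$ odd, or $m_1=m_2\in\{2,4\}$ | $2(m_1+m_2)+3$ |
| $6$ | $m_1=m_2\in\{1,2,4\}$ | $9,\ 15,\ 27$ |

*(iii) Suppose that $g=3$. Then any two extreme rays of $K$ lie in a common maximal face, and any two maximal faces share an extreme ray.*

*Proof.* (i): By Lemma 3.2 and Proposition 3.3, $\Lambda_1$ and $\Lambda_2$ are compact manifolds with common boundary $\Phi$. Each of their components is a bundle of balls of dimension at least two over a component of $Q$ or $P$. Hence each of these components has a nonempty connected boundary.

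For each component of $\Phi$, take the union of the components of $\Lambda_1$ and $\Lambda_2$ that it bounds. These finitely many compact sets partition the connected space $\Lambda$. Therefore $\Phi$, $P$, and $Q$ are connected. By Lemma 3.1(iii), $\dim L_y=m_1+1$ and $\dim L_x^*=m_2+1$ are constant.

(ii): The maps $\Phi\to Q$ and $\Phi\to P$ are bundles with fibers $S^{m_1}$ and $S^{m_2}$. We have $\dim\Phi=n-3$ and $\dim P=n-3-m_2$. The barycenter of a maximal face varies continuously, because the dimension is constant. Joining it to the relative boundary identifies $\Lambda_1$ and $\Lambda_2$ with the mapping cylinders of the two bundles. So their double mapping cylinder is the sphere $\Lambda$, and Theorem 2.4 applies.

It remains to exclude $g\leqslant2$. Fix $p\in P$ and set
$$\Gamma=\{(x,y)\in\Phi\mid y\in\operatorname{rbd}L_p^*\}.$$
This is an $S^{m_1}$-bundle over $S^{m_2}$. Two distinct points lie in at most one maximal face, so the map

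$$\{(x,y)\in\Gamma\mid x\neq p\}\to P\setminus\{p\}\colon(x,y)\mapsto x\tag{4.1}$$

is injective. Its domain is a nonempty manifold of dimension $m_1+m_2$. Hence $n-3-m_2\geqslant m_1+m_2$, which gives $g>2$.

(iii): Here $m_1=m_2=m$, and both sides of (4.1) have dimension $2m\geqslant2$. The image is open by invariance of domain. It is closed in $P\setminus\{p\}$ because $\Gamma$ is compact. Since $P\setminus\{p\}$ is connected, (4.1) is surjective. This proves the first claim. The second follows by applying the first to $K^*$ and taking dual faces. □

We next show that the three values of $g$ occur. Recall that a hypersurface of a sphere is *isoparametric* if its principal curvatures are constant. For homogeneous hypersurfaces, the convex bodies below are polar orbitopes, whose faces were described in [1].

**Theorem 4.2.** *Suppose that $S^{n-2}$ contains a compact connected isoparametric hypersurface with $g\geqslant3$ distinct principal curvatures and multiplicities $(m_1,m_2)$. Then there is a thick, facially regular cone of rank three and dimension $n$ with parameters $(g,m_1,m_2)$.*

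*Proof.* Let $N_1$ and $N_2$ be the focal submanifolds, of codimensions $m_1+1$ and $m_2+1$ in the unit sphere. Let $d$ be the spherical distance, $\theta=\pi/g$, and $\{i,j\}=\{1,2\}$. We use the following facts from [17]; see also [3, Chapter 3].

(a) $d(u,N_1)+d(u,N_2)=\theta$ for every $u\in S^{n-2}$.

(b) A point $u\notin N_j$ has a unique nearest point in $N_i$.

(c) For $u\in N_j$, the nearest points in $N_i$ are the points $(\cos\theta)u+(\sin\theta)\xi$, where $\xi$ ranges over the unit normals to $N_j$ at $u$.

Set $C_i=\operatorname{conv}N_i$. Its support function at a unit vector $u$ is $\cos d(u,N_i)\geqslant\cos\theta>0$, so $0$ is an interior point. The face exposed by $u$ is the convex hull of the points of $N_i$ nearest to $u$. It is a point if $u\notin N_j$. If $u\in N_j$, it is a Euclidean ball $B_u$ of dimension $m_j+1$, with center $(\cos\theta)u$ and relative boundary in $N_i$.

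Every proper face is a face of a proper exposed face. Every point of $N_i$ is exposed and, by (a), lies in some $B_u$. Hence the cone over $C_i$ is facially exposed, has rank three, and has no two-dimensional face.

Property (2.1) is immediate at extreme points and at interior points of $C_i$. Let $x_k\to x\in\operatorname{ri}B_u$. For large $k$, the minimal face of $x_k$ is $C_i$ or a ball $B_{u_k}$. Along the indices of the second kind, every cluster point $u'$ of $(u_k)$ satisfies $x\in B_{u'}$, so $u'=u$. Thus $B_{u_k}\to B_u$, and (2.1) holds.

Finally, a boundary point of $C_i^\circ$ has the form $u/\cos t$ with $t=d(u,N_i)\leqslant\theta$. Write $u=(\cos t)p+(\sin t)\xi$, where $p\in N_i$ and $\xi$ is a unit normal at $p$. Then $u/\cos t=p+(\tan t)\xi$ lies between the two points $p\pm(\tan\theta)\xi$ of $N_j/\cos\theta$. Conversely, $N_j/\cos\theta\subset C_i^\circ$ by (a). Hence $C_i^\circ=C_j/\cos\theta$, and the cone over $C_2$ has the required properties. □

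**Example 4.3.** Isoparametric hypersurfaces exist for $g=3$ with $m_1=m_2\in\{1,2,4,8\}$, and for $g=6$ with $m_1=m_2\in\{1,2\}$. For $g=4$, they exist with multiplicities $(2,2)$, $(4,5)$, and all positive pairs $(m,k\kappa(m)-m-1)$ with $k\in\mathbb N$; see [3, 7]. Here $\kappa(1),\dots,\kappa(8)$ are $1,2,4,4,8,8,8,8$, and $\kappa(m+8)=16\kappa(m)$.

In particular, $(1,q)$ occurs for every $q\geqslant1$. It gives the epigraphs of the nuclear and spectral norms on $\mathbb R^{2\times(q+2)}$, of dimension $2q+5$. By [16, Theorems 5.5 and 5.7], Clarke stationarity implies Wachsmuth's weak stationarity over all the cones obtained in this example.

## §5. Relations with symmetric cones

When $g=3$, the faces form a projective plane, and we need the linear type of the cone. The case $m=1$ is studied in [14, Section 4], and we include a proof for all $m$. Its first step adapts a quadrilateral argument from [14]. Projecting from the span of a line is a standard device for Veronese varieties; see, e.g., [13].

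**Lemma 5.1.** *In Theorem 4.1, suppose that $g=3$, and set $m=m_1=m_2$. Then $K$ is linearly isomorphic to $\mathcal H^3_+(\mathbb A)$, where $\dim\mathbb A=m$.*

*Proof.* We call the maximal faces of $K$ *lines*, and the generators of its extreme rays *extreme vectors*. Fix a line $F$, exposed by a functional $\ell\geqslant0$ on $K$. Let $W=\operatorname{span}F$, and let $X$ be the set of extreme vectors $q$ with $\ell(q)=1$.

Choose $q_0\in X$ and a complement $V$ of $W$ in $\ker\ell$. Then $\dim V=2m$, and we identify $\mathcal Y$ with $\mathbb R\times V\times W$ so that $q_0=(1,0,0)$. Let $\pi$ be the projection onto $V$.

*Step 1: $\pi$ is injective on $X$.* Suppose that $q,q'\in X$ and $0\neq u=q-q'\in W$. Extremality gives $u\notin F\cup(-F)$. Let $b$ be an extreme point of the nonempty closed convex set $F\cap(F+u)$, and set $a=b-u$. Then $a,b\in F\setminus\{0\}$.

If $b\in\operatorname{ri}F$, then $b\pm ta\in F\cap(F+u)$ for small $t$, which is impossible. Likewise, $a\notin\operatorname{ri}F$. So $a$ and $b$ are extreme vectors. Since $q+a=q'+b$, the line containing $q$ and $a$ also contains $b$. It meets $F$ in a single ray, so $u=b-a\in F\cup(-F)$, a contradiction.

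*Step 2: the images of the lines.* Let $F'\neq F$ be a line, and let $\rho=F\cap F'$. Subtracting the largest possible element of $\rho$ from a point of $F'$ shows that

$$F'\cap\{\ell=1\}=(X\cap F')+\rho.\tag{5.1}$$

By Step 1, $\pi(X\cap F')$ is therefore a convex set of dimension $m$. It is relatively open, since adding a nonzero element of $\rho$ to a point of $X\cap F'$ gives a point of $\operatorname{ri}F'$. We call it a *flat with ray $\rho$*.

Any two points of $\Omega=\pi(X)$ lie in exactly one flat, so $\Omega$ is convex. Since $K\cap\{\ell=1\}=\operatorname{conv}X+F$, it has interior points. Every segment in $\Omega$ can be prolonged inside a flat, so $\Omega$ is open. It follows that the directions of the flats through a given point cover $V$ and intersect pairwise in $\{0\}$.

Let $A$ be a flat and let $\omega\in\Omega\setminus A$. Exactly one flat $A'$ through $\omega$ has the same ray as $A$. All the others meet $A$, so their directions intersect that of $A$ trivially. Hence $A'$ and $A$ have the same direction.

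Now take $\omega\in\Omega\setminus\operatorname{aff}A$ and $a\in\operatorname{aff}A$. The flat through $\omega$ whose direction contains $a-\omega$ differs from $A'$. It therefore meets $A$, necessarily at $a$. Thus every flat is an affine subspace, and $\Omega=V$.

We conclude that each extreme ray $\rho$ of $F$ determines an $m$-dimensional subspace $V_\rho$, whose translates are the flats with ray $\rho$. Each $v\neq0$ lies in exactly one $V_\rho$, and we write $\rho(v)$ for the corresponding ray.

*Step 3: $X$ is the graph of a quadratic map.* Write $X=\{(1,v,h(v))\mid v\in V\}$. By (5.1), for $\omega\in V$, $v\neq0$, and $0<t<1$,

$$(1-t)h(\omega)+th(\omega+v)-h(\omega+tv)\in\rho(v)\setminus\{0\}.\tag{5.2}$$

So $\lambda\circ h$ is convex for every functional $\lambda$ on $W$ that is nonnegative on $F$. These functionals span the dual of $W$, so $h$ is continuous.

Let $\tilde h$ be a mollification of $h$, and let $T$ be its third derivative at any point. By (5.2), $D^2\tilde h(\omega)[v,v]\in\operatorname{span}\rho(v)$ for all $\omega$. Hence $T[v,v,w]\in\operatorname{span}\rho(v)$ for all $w$.

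Given $v\neq0$, choose $w$ with $\rho(w)\neq\rho(v)$. For $t\neq0$, the extreme rays $\rho(v)$, $\rho(w)$, and $\rho(v+tw)$ are distinct, and three distinct extreme rays are linearly independent. Expanding by trilinearity gives

$$T[v+tw,v+tw,v+tw]\in\operatorname{span}\big(\rho(v)\cup\rho(w)\big)\cap\operatorname{span}\rho(v+tw)=\{0\}.$$

Letting $t\to0$, we get $T[v,v,v]=0$, so $T=0$. Thus every $\tilde h$, and hence $h$, is a polynomial of degree at most two. We have $h(0)=0$, and changing the complement $V$ removes the linear part. Then (5.2) gives $h(v)\in\rho(v)\setminus\{0\}$ for $v\neq0$.

*Step 4: identification.* On $V_\rho$, the map $h$ is a positive definite quadratic form times a generator of $\rho$. So every line through $q_0$ is isomorphic to a second-order cone. Since $F$ and $q_0$ were arbitrary, this holds for all lines. We may therefore write
$$F=\{(\alpha,\beta,z)\in\mathbb R_+\times\mathbb R_+\times\mathbb R^m\mid\alpha\beta\geqslant\|z\|^2\}.$$
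Let $V=V_1\oplus V_2$ be the decomposition given by the rays of $F$ through $(1,0,0)$ and $(0,1,0)$. For suitable Euclidean norms and bilinear maps $\alpha,\beta,z$,

$$h(v_1+v_2)=\big(\|v_1\|^2+\alpha(v_1,v_2),\ \|v_2\|^2+\beta(v_1,v_2),\ z(v_1,v_2)\big).$$

This point lies in $\operatorname{rbd}F$, so $(\|v_1\|^2+\alpha)(\|v_2\|^2+\beta)=\|z\|^2$. The terms of bidegrees $(1,3)$ and $(3,1)$ give $\alpha=\beta=0$. Hence $\|z(v_1,v_2)\|=\|v_1\|\|v_2\|$.

By Hurwitz's theorem [6, Section V.1], we can identify $V_1$, $V_2$, and $\mathbb R^m$ isometrically with $\mathbb A$ so that $z(v_1,v_2)=v_1\bar v_2$. Then $X$ becomes the set of matrices $uu^*$ with $u=(1,v_1,v_2)^\top$. The closed convex cone generated by this set is $\mathcal H_+^3(\mathbb A)$. It is also $K$, because $t^{-2}(1,tv,h(tv))\to(0,0,h(v))$ as $t\to\infty$. □

**Theorem 5.2.** *The following hold:*

*(i) A thick, facially regular cone of rank three and even dimension is linearly isomorphic to $\mathbb S^3_+$.*

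*(ii) A thick, facially regular cone of rank three and dimension $n$ exists if and only if $n=6$ or $n$ is odd and at least $7$.*

*(iii) A self-dual, thick, facially regular cone of rank three is linearly isomorphic to $\mathcal H^3_+(\mathbb A)$ for some $\mathbb A\in\{\mathbb R,\mathbb C,\mathbb H,\mathbb O\}$.*

*Proof.* (i): In the table of Theorem 4.1, $n$ is even only for $g=3$ and $m_1=m_2=1$. Apply Lemma 5.1.

(ii): Necessity follows from the same table. Sufficiency follows from Theorem 4.2 and Example 4.3.

(iii): Self-duality gives $m_1=m_2=m$, and $P$ is homeomorphic to $Q$. Exchanging the two rays of a pair defines an involution $\sigma$ of $\Phi$ that interchanges the two bundle projections. It has no fixed point, because no ray is orthogonal to itself. By Lemma 5.1, it suffices to show that $g$ is odd.

Suppose that $g$ is even, and set $k=gm/2$, so that $\dim\Phi=2k$. The Mayer–Vietoris sequence of the sphere $\Lambda=\Lambda_1\cup\Lambda_2$ shows that the pullbacks give isomorphisms

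$$H^j(P)\oplus H^j(Q)\cong H^j(\Phi),\qquad0<j<2k.\tag{5.3}$$

Since $\dim P<2k$, the map $H^*(P)\to H^*(\Phi)$ is injective in all degrees. With $b_j=\dim H^j(P)$, the Gysin sequence then gives $\dim H^j(\Phi)=b_j+b_{j-m}$. Comparing with (5.3), we get $b_j=b_{j-m}$ for $0<j<2k$. As $m$ divides $k$, it follows that $b_k=1$.

Thus $H^k(\Phi)$ has a basis $a,\sigma^*a$, where $a$ is pulled back from $P$. We have $a\smile a=0$ because $\dim P<2k$, and $a\smile\sigma^*a=0$ by Proposition 2.3. This contradicts Poincaré duality. □

The first example below shows that lower semicontinuity is responsible for these restrictions. The other two concern thickness and the rank.

**Example 5.3.** For $t\geqslant1$, let $K$ consist of the positive semidefinite matrices of the form

$$\begin{pmatrix}aI_t&be_1&v\\be_1^\top&c&d\\v^\top&d&f\end{pmatrix},\qquad a,b,c,d,f\in\mathbb R,\quad v\in\mathbb R^t.$$

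Cholesky factorization shows that $K$ is a homogeneous cone with three diagonal blocks and off-diagonal dimensions $1,1,t$. Its dual is homogeneous with the same dimensions. Both are facially exposed, and every face is the image of a principal face under an automorphism [8]. Their nonzero proper faces therefore have dimension $1$, $3$, or $t+2$. They have rank three in our sense by [4].

So in every dimension $n=t+5\geqslant6$ there is a thick cone of rank three with $K$ and $K^*$ facially exposed. For even $n\geqslant8$, Theorem 5.2 shows that $K$ or $K^*$ violates (2.1).

**Example 5.4.** Let $C$ be a product of two Euclidean balls of dimensions at least two. Its proper faces are points and copies of the factors, and those of $C^\circ$ are points and segments. The cone over $C$ is facially regular of rank three, and every dimension $n\geqslant5$ occurs. Only the dual cone has two-dimensional faces.

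**Example 5.5.** Let $C$ be a base of $\mathbb S_+^3$ with $0$ in its interior, and let $\gamma$ be its gauge. For $t\geqslant1$, set
$$C'=\{(x,w)\in\mathbb R^5\times\mathbb R^t\mid\gamma(x)^2+\|w\|^2\leqslant1\}.$$
Its polar has the same form, with the gauge of $C^\circ$. The proper faces of $C'$ are the sets $rF\times\{w\}$, where $F$ is a proper face of $C$, $r\geqslant0$, and $r^2+\|w\|^2=1$. If $y\in\operatorname{bd}C^\circ$ exposes $F$, then $(ry,w)$ exposes this face. Property (2.1) is inherited from $C$ when $r>0$, and is trivial when $r=0$.

The cone over $C'$ is therefore thick and facially regular, and it has any prescribed dimension $n\geqslant7$. Its chains of faces have at most two nonzero proper members, but its faces collapse to rays as $r\to0$. Hence Definition 2.1(ii) must be imposed on all maximal chains.

## §6. Conclusions and Comments

For thick cones of rank three, the hypotheses used in [16] to pass from Clarke to weak stationarity split a section of the complementarity set into two ball bundles. This determines the possible dimensions, the even-dimensional cones, and the self-dual cones. Several questions are not settled here.

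(i) We have not determined all pairs $(m_1,m_2)$. The table in Theorem 4.1 allows some pairs, such as $(4,4)$ with $g=4$ or $g=6$, that Example 4.3 does not realize.

(ii) For $g\in\{4,6\}$, we do not know whether every cone in the class is linearly isomorphic to one from Theorem 4.2, or whether its faces form a generalized polygon.

(iii) The proof of Proposition 3.3 uses rank three. In higher rank, it is natural to ask whether the dimensions are governed by a Weyl group, as they are for polar orbitopes [1].

(iv) Facial regularity is a sufficient condition for the implication between the two stationarity concepts. Our results limit the scope of this condition. They do not show that the implication fails for other cones.
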